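# What Is Lost by Planning with Timing Information in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An option duration model (ODM) describes the state of a Markov decision process through predictions of how long options will run. Bacon, Balle and Precup stated that option values are linear in the state of such a model. This holds for the realization that stores the whole belief, but can fail for the minimal realization, which is the one learned from data. We prove a sharp version that covers every realization. After almost any thinning of the termination probabilities, however slight, the values of all policies for all rewards are linear in the ODM state if and only if full option models distinguish initial distributions. Without any condition on the dynamics, these values can be read off from the ODM state $r$ options earlier and the last $r$ options and durations, where $r$ is the linear dimension of the duration laws. This lag is optimal, and a suitable thinning can be computed in deterministic polynomial time. We also determine the worst-case size of an ODM.

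## 1 INTRODUCTION

An agent that plans with options [Sutton *et al.*, 1999] normally predicts both when an option will stop and where [Wolfe and Singh, 2006]. Bacon *et al.* [2015] proposed to keep only the first prediction. They showed that the resulting *option duration model* is a predictive state representation (PSR) [Littman *et al.*, 2002], with at most $(m+1)n$ states for $m$ options in an $n$-state Markov decision process (MDP). Their main result, Theorem 3, says that the expected value of an option under any stationary policy is linear in the PSR state. Its proof was deferred.

The truth of this statement depends on which PSR is used. It is immediate if the PSR state is the posterior over MDP states. A learned PSR, however, retains only what affects future durations. Baisero and Amato [2021] showed that PSRs can lose rewards in this way, and repaired the defect by adding reward predictions to the state. That repair leaves open when timing alone is enough.

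The closest positive results concern hidden Markov models. They take the transitions to be generic [Huang *et al.*, 2016], invertible [Alexandrovich *et al.*, 2016], or sparse and well conditioned [Sharan *et al.*, 2017]. Shaw *et al.* [2026] allow some singular actions, but assume that future observations determine the belief, which is the property we need to establish. Moreover, an option that stops only at subgoals emits the same signal in all other states, so we cannot assume that states have distinct emission laws.

In this paper the MDP, the option policies and the sets where options may stop are all arbitrary. We only *thin* the terminations, by ignoring each one with a state-dependent probability that can be arbitrarily small. We show that whatever timing then fails to reveal about the present state has no influence on the state $r$ options later. Our main result, Theorem 4, derives from this a formula for option values that is valid in every MDP, and a necessary and sufficient rank condition for the original linear formula.

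Two further results need no thinning. Theorem 1 replaces the size bound $(m+1)n$ by the exact worst case $mn+1$. Theorem 5 decides in polynomial time whether the linear formula holds for a given reward function.

## 2 PRELIMINARIES AND NOTATION

We write $\mathbf 1$ for the all-ones vector, $e_s$ for a coordinate vector, $\operatorname{Im}$ for column space, and $\lambda$ for the empty word. We use two classical results.

* The minimal dimension of a PSR computing a function $f$ on words is the rank of its Hankel matrix $(f(uv))_{u,v}$ [Carlyle and Paz, 1971; Fliess, 1974].
* *Levitzki's theorem*: if a multiplicative semigroup of $k\times k$ matrices consists of nilpotent matrices, it is simultaneously triangularizable. Hence every product of $k$ of its elements is zero [Radjavi and Rosenthal, 2000, Theorem 2.1.7].

### 2.1 Markov Decision Processes and Options

Let $M$ be a finite MDP with states $S=\{1,\dots,n\}$, rewards $R(s,a)$ and discount $\gamma\in(0,1)$. Let $\Omega$ be a set of $m$ options, each available in every state. The policy of option $\omega$ induces a stochastic matrix $\mathbf P_\omega$ and a vector $\bar R_\omega$ of expected one-step rewards. Its termination function is $\beta_\omega:S\to[0,1]$, and its *termination set* is $Z_\omega=\{s:\beta_\omega(s)>0\}$. We write $\beta=(\beta_\omega)_{\omega\in\Omega}$ and
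$$\mathbf T_\omega=\mathbf P_\omega\operatorname{diag}(\beta_\omega),\qquad \mathbf C_\omega=\mathbf P_\omega-\mathbf T_\omega .$$

A *policy* is a stationary stochastic policy $\pi(s,\omega)$ over options. Its value vectors $Q^\pi_\omega=Q^\pi(\cdot,\omega)$ solve
$$Q^\pi_\omega=\bar R_\omega+\gamma\mathbf C_\omega Q^\pi_\omega+\gamma\mathbf T_\omega V^\pi,\qquad V^\pi(s)=\sum_\omega\pi(s,\omega)Q^\pi(s,\omega). \tag{1}$$
Every $q\in\mathbb R^S$ is a value vector for some reward. Indeed, if $\pi$ always selects $\omega$, then
$$R(s,a)=(q-\gamma\mathbf P_\omega q)(s)\quad\text{gives}\quad Q^\pi_\omega=q. \tag{2}$$

### 2.2 Predictive Representations of Durations

Following Bacon *et al.* [2015], let $\Sigma=\Omega\times\{\sharp,\perp\}$, where $\sharp$ records continuation and $\perp$ termination. Put $\mathbf A_{(\omega,\sharp)}=\mathbf C_\omega$ and $\mathbf A_{(\omega,\perp)}=\mathbf T_\omega$, and extend to words by multiplication. A *block* is a word $(\omega,\sharp)^{d-1}(\omega,\perp)$, describing one execution of duration $d$. The set $\mathcal V$ of *valid* words consists of all concatenations of blocks, including $\lambda$.

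From an initial distribution $\alpha$, the durations in $u\in\mathcal V$ have probability $\alpha^\top\mathbf A_u\mathbf 1$ given its options. When this is positive, the posterior after $u$ is $b_{\alpha,u}^\top=\alpha^\top\mathbf A_u/\alpha^\top\mathbf A_u\mathbf 1$.

A *realization* of the ODM on a set $\mathcal D$ of initial distributions consists of matrices $\hat{\mathbf A}_\sigma$, a final vector $\alpha_\infty$ and initial vectors $\theta_\alpha$ such that
$$\theta_\alpha^\top\hat{\mathbf A}_v\alpha_\infty=\alpha^\top\mathbf A_v\mathbf 1\qquad(\alpha\in\mathcal D,\ v\in\mathcal V).$$
This covers both constructions of Bacon *et al.* It also covers the output of spectral learning [Boots *et al.*, 2011] from exact duration probabilities and a complete basis. The state after $u$ is $\theta_{\alpha,u}^\top=\theta_\alpha^\top\hat{\mathbf A}_u/\theta_\alpha^\top\hat{\mathbf A}_u\alpha_\infty$. Since $\mathcal V$ is closed under concatenation,
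$$\theta_{\alpha,u}^\top\hat{\mathbf A}_v\alpha_\infty=b_{\alpha,u}^\top\mathbf A_v\mathbf 1\qquad(u,v\in\mathcal V). \tag{3}$$

We call the ODM *value-linear* for a reward function if, for every realization, policy $\pi$ and option $\omega$, there is a vector $\rho_\omega$ with
$$\mathbb E_{s\sim b_{\alpha,u}}[Q^\pi(s,\omega)]=\theta_{\alpha,u}^\top\rho_\omega \tag{4}$$
for all $\alpha\in\mathcal D$ and all $u\in\mathcal V$ of positive probability. Equation (4) is the conclusion of Theorem 3 of Bacon *et al.*

## 3 OPTION DURATION MODELS

The information carried by durations is described by the space
$$W=\operatorname{span}\{\mathbf A_v\mathbf 1:v\in\mathcal V\},\qquad r=\dim W .$$
We write $r(\beta)$ when the terminations vary. Two initial distributions have the same duration laws exactly when their difference is orthogonal to $W$. Clearly $\mathbf A_vW\subseteq W$ for $v\in\mathcal V$. The identity $\mathbf C_\omega^k\mathbf 1=\mathbf 1-\sum_{i<k}\mathbf C_\omega^i\mathbf T_\omega\mathbf 1$ also gives
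$$\mathbf A_u\mathbf 1\in W\quad\text{for every prefix $u$ of a valid word.} \tag{5}$$

### 3.1 A Realization That Uses Only Timing

We begin with a realization whose state contains nothing besides duration laws.

**Theorem 1.** *There is a realization on all initial distributions that has at most $mr+1\le mn+1$ states, assigns zero to invalid words, and has $\theta_\alpha=\theta_{\alpha'}$ whenever $\alpha-\alpha'\perp W$. For all $m,n$ there is an instance in which every realization assigning zero to invalid words needs $mn+1$ states.*

*Proof.* For $x\in\mathbb R^S$, let $\phi_{\omega,x}(v)=x^\top\mathbf A_v\mathbf 1$ if $v$ is a nonempty valid word whose first option is $\omega$, and $0$ otherwise. Let $\delta$ be the indicator of $\lambda$. Since $\phi_{\omega,x}=0$ for $x\perp W$, these functions and $\delta$ span a space $\mathcal F$ of dimension at most $mr+1$. It contains
$$f_x=(x^\top\mathbf 1)\delta+\sum_\omega\phi_{\omega,x},$$
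which equals $x^\top\mathbf A_v\mathbf 1$ on valid words and zero elsewhere.

Consider the shifts $f\mapsto f(\sigma\,\cdot)$. They send $\delta$ to zero. They send $\phi_{\omega,x}$ to $\phi_{\omega,\mathbf C_\omega^\top x}$ if $\sigma=(\omega,\sharp)$, to $f_{\mathbf T_\omega^\top x}$ if $\sigma=(\omega,\perp)$, and to zero otherwise. So they preserve $\mathcal F$. Take them as transition operators, with initial state $f_\alpha$ and with evaluation at $\lambda$ as final vector.

For the lower bound let $\alpha$ be uniform, let every $\mathbf P_\omega=\mathbf I$, and let each $\beta_\omega$ take $n$ distinct values in $(0,1)$. Select the Hankel rows $\lambda$ and $(\omega,\sharp)^i$ for $1\le i\le n$, and the columns $\lambda$ and $(\omega,\sharp)^k(\omega,\perp)$ for $0\le k<n$. This submatrix is block triangular. Its diagonal blocks are the scalar $1$ and $m$ matrices with entries $\frac1n\sum_s\beta_\omega(s)(1-\beta_\omega(s))^{i+k}$. Each of the latter is a product of nonsingular Vandermonde and diagonal matrices. ∎

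The next lemma adapts the reward criterion of Baisero and Amato [2021, Theorem 1].

**Lemma 1.** *If $q\in W$, every realization has a vector $\rho$ with $b_{\alpha,u}^\top q=\theta_{\alpha,u}^\top\rho$ for all $\alpha,u$. If $q\notin W$, then $\alpha^\top q$ is not a function of $\theta_\alpha$ in the realization of Theorem 1. Hence the ODM is value-linear if and only if every $Q^\pi_\omega$ lies in $W$.*

*Proof.* If $q=\sum_vc_v\mathbf A_v\mathbf 1$, take $\rho=\sum_vc_v\hat{\mathbf A}_v\alpha_\infty$ and use (3). Otherwise choose $x\perp W$ with $x^\top q\ne0$. Since $x^\top\mathbf 1=0$, the vectors $\mathbf 1/n\pm\eta x$ are distributions for small $\eta>0$. They have the same state and give different expectations of $q$. ∎

### 3.2 What Durations Can Hide

For $\xi\in(0,1]^S$, the *thinning* $\xi\beta$ has termination probabilities $\xi(s)\beta_\omega(s)$. It preserves the option policies and the termination sets. Let
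$$\xi^{j,c,t}=(c,\dots,c,t,1,\dots,1),\qquad\text{with $t$ in position $j$.}$$
We call $\beta$ *saturated* if $r(\xi^{j,c,t}\beta)\le r(\beta)$ for all $j\in S$ and $c,t\in(0,1]$. Section 4 shows that almost every thinning of any $\beta$ is saturated.

For $v\in\mathcal V$, let $\chi_v$ be the characteristic polynomial of the map induced by $\mathbf A_v$ on $\mathbb R^S/W$. The key fact is that $\chi_v$ does not move when the terminations at one state are varied. Its proof is modelled on the invariance of uncontrollable modes under feedback in linear control [Wonham, 1985].

**Lemma 2.** *Let $\beta(t)$ be a continuous path of termination functions that changes only at one state $j$, and along which $r$ is constant. Then $\chi_v$ is constant along the path for every $v\in\mathcal V$.*

*Proof.* Put $\mathbf A'_\sigma=\mathbf A_\sigma(\mathbf I-\mathbf 1e_j^\top)$. Only column $j$ of $\mathbf A_\sigma$ depends on $t$, and $e_j^\top(\mathbf I-\mathbf 1e_j^\top)=0$. Therefore $\mathbf A'_\sigma$ does not depend on $t$. For $v=\sigma_1\cdots\sigma_k$, telescoping gives
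$$\mathbf A_v-\mathbf A'_v=\sum_{i=1}^k(\mathbf A_{\sigma_1\cdots\sigma_i}\mathbf 1)\,e_j^\top\mathbf A'_{\sigma_{i+1}\cdots\sigma_k}.$$
By (5), this difference has its image in $W$. Thus $\mathbf A'_v$ preserves $W$ and induces the same map on $\mathbb R^S/W$ as $\mathbf A_v$. It follows that $\chi_v$ always divides the characteristic polynomial of the fixed matrix $\mathbf A'_v$, and so takes finitely many values.

At any $t_0$, choose $r$ valid words whose vectors $\mathbf A_u\mathbf 1$ form a basis of $W$, and complete this basis with fixed vectors. Near $t_0$ these remain a basis of $\mathbb R^S$, and the first $r$ span $W$ because its dimension is constant. Hence $\chi_v$ is continuous in $t$, and therefore constant. ∎

**Theorem 2.** *If $\beta$ is saturated, then $\operatorname{Im}\mathbf A_w\subseteq W$ for every valid word $w$ with at least $\min\{r,n-r\}$ blocks.*

*Proof.* We may assume $r<n$. Linear independence survives small perturbations, so saturation gives $c_0\in(0,1)$ such that
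$$r(\xi^{j,c,t}\beta)=r\qquad(j\in S,\ c,t\in[c_0,1]). \tag{6}$$

*The bound $n-r$.* Fix a nonempty $v\in\mathcal V$ and $c\in[c_0,1]$. For $j=1,\dots,n$ in turn, move $t$ from $1$ to $c$ in $\xi^{j,c,t}\beta$. These $n$ paths join $\beta$ to $c\beta$, and by (6) Lemma 2 applies to each. So $\chi_v$ is the same at $\beta$ and at $c\beta$. Every complex root $\mu$ of this polynomial therefore satisfies
$$\det\big(\mu\mathbf I-\mathbf A_v(c\beta)\big)=0\qquad(c_0\le c\le1).$$
The left side is a polynomial in $c$, so it also vanishes at $c=0$. There $\mathbf A_v=0$, because $v$ contains a termination. Hence $\mu=0$.

The nonempty valid words thus induce a semigroup of nilpotent maps on $\mathbb R^S/W$. By Levitzki's theorem, any product of $n-r$ of them is zero.

*The bound $r$.* Fix $j\in S$. For $x\perp W$ define
$$g_x(v)=x^\top\mathbf A_ve_j\qquad(v\in\mathcal V\setminus\{\lambda\}).$$
We first show that these functions form a space of dimension at most $r-1$.

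Consider the path $\xi^{j,1,t}\beta$, and let a dot denote the left derivative at $t=1$. Then $\dot{\mathbf T}_\omega=\mathbf T_\omega e_je_j^\top=-\dot{\mathbf C}_\omega$. Let $x(t)$ be the orthogonal projection of $x$ onto $W(t)^\perp$. It is differentiable near $1$, since by (6) the space $W(t)$ has a basis there that is polynomial in $t$. Differentiating $x(t)^\top\mathbf A_v(t)\mathbf 1=0$ gives
$$\psi_x(v):=x^\top\dot{\mathbf A}_v\mathbf 1=-\dot x^\top\mathbf A_v\mathbf 1\qquad(v\in\mathcal V).$$
The functions $v\mapsto y^\top\mathbf A_v\mathbf 1$ on $\mathcal V$ form a space of dimension $r$, and those vanishing at $\lambda$ form a hyperplane in it. As $\psi_x(\lambda)=0$, the linear map $x\mapsto\psi_x$ has rank at most $r-1$.

For a valid word $v=\sigma_1\cdots\sigma_k$, let $\omega_i$ be the option in $\sigma_i$. The product rule gives
$$\psi_x(v)=\sum_{i=1}^k\pm\,g_x\big(\sigma_1\cdots\sigma_{i-1}(\omega_i,\perp)\big)\;e_j^\top\mathbf A_{\sigma_{i+1}\cdots\sigma_k}\mathbf 1,$$
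with a plus sign when $\sigma_i$ is a termination. The last term is $g_x(v)$, and all others evaluate $g_x$ at shorter valid words. If $v$ is a shortest word with $g_x(v)\ne0$, then $\psi_x(v)=g_x(v)\neq0$. So $\psi_x=0$ implies $g_x=0$, which proves the dimension bound.

Now suppose $g_x\neq0$. By the first part of the proof, there is a largest number $k$ of blocks in a word $p_1\cdots p_k$ on which $g_x$ is nonzero. For $0\le i<k$, the vector $x_i=\mathbf A_{p_1\cdots p_i}^\top x$ is orthogonal to $W$. The function $g_{x_i}$ is nonzero on $p_{i+1}\cdots p_k$ and vanishes on all words with more than $k-i$ blocks. These $k$ functions are thus linearly independent, so $k\le r-1$.

Hence $x^\top\mathbf A_we_j=0$ whenever $w$ has at least $r$ blocks. Since $j$ and $x\perp W$ were arbitrary, $\operatorname{Im}\mathbf A_w\subseteq W$. ∎

## 4 FINDING SATURATED TERMINATIONS

Saturation can be reached by a random thinning or by local search, at an arbitrarily small cost in value.

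**Theorem 3.** *Let $\beta$ be arbitrary and $\varepsilon\in(0,1)$.*

*(a) For Lebesgue-almost every $\xi\in(0,1]^S$, the thinning $\xi\beta$ is saturated.*

*(b) For rational inputs, some $\xi\in[1-\varepsilon,1]^S$ with $\xi\beta$ saturated can be computed in deterministic polynomial time.*

*(c) If $|R|\le R_{\max}$, thinning by $\xi\in[1-\varepsilon,1]^S$ changes each $Q^\pi(s,\omega)$ by at most $2\gamma\varepsilon R_{\max}/(1-\gamma)^2$.*

*Proof.* By Cayley–Hamilton, $W$ is the smallest subspace that contains $\mathbf 1$ and is invariant under $\mathbf C_\omega^{d-1}\mathbf T_\omega$ for all $\omega$ and $d\le n$. As in Tzeng [1992], start from $\mathbf 1$, repeatedly apply these matrices, and retain each vector that is independent of the earlier ones. This computes in polynomial time a basis of vectors $\mathbf A_v\mathbf 1$ with $|v|\le n^2$.

Consequently, if $r(\xi_0\beta)=k$, some $k\times k$ minor of such vectors is nonzero at $\xi_0$. This minor is a polynomial in $\xi$ of degree at most $n^3$, and $r(\xi\beta)\ge k$ wherever it is nonzero.

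(a) Taking $k$ maximal shows that almost every $\xi$ maximizes $r(\xi\beta)$. A maximizer is saturated, because a thinning of a thinning is a thinning.

(b) Let $\Gamma=\{1-i\varepsilon/n^4:0\le i\le n^3\}$. Try every $\xi^{j,c,t}$ with $c,t\in\Gamma$ on the current terminations. If one increases $r$, apply it and repeat. A nonzero polynomial in $(c,t)$ of degree at most $n^3$ cannot vanish on all of $\Gamma^2$, so the search stops only at saturated terminations. There are fewer than $n$ updates. Hence all numbers have polynomial length, and the accumulated factor at each state is at least $(1-\varepsilon/n)^n\ge1-\varepsilon$.

(c) Equation (1) defines a $\gamma$-contraction in the maximum norm, whose fixed point is bounded by $R_{\max}/(1-\gamma)$. Thinning changes the value of the operator at this point by at most $2\gamma\varepsilon R_{\max}/(1-\gamma)$. The fixed point moves by at most $1/(1-\gamma)$ times this amount. ∎

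The thinning does not depend on the reward or the policy. The random choice in (a) also needs no knowledge of the transitions.

## 5 PLANNING WITH ODM

We now compare timing with full option models, which give the joint law of duration and final state. From $\alpha$, that law is $(\alpha^\top\mathbf C_\omega^{d-1}\mathbf T_\omega)_{d\ge1}$. Full models therefore distinguish all initial distributions exactly when
$$F=\operatorname{span}\{\mathbf 1\}+\sum_{\omega,\ d\ge1}\operatorname{Im}\big(\mathbf C_\omega^{d-1}\mathbf T_\omega\big)$$
equals $\mathbb R^S$. A subspace containing $\operatorname{Im}\mathbf T_\omega$ is invariant under $\mathbf C_\omega$ if and only if it is invariant under $\mathbf P_\omega$. So the condition $F=\mathbb R^S$ reads
$$\operatorname{span}\big(\{\mathbf 1\}\cup\{\mathbf P_\omega^de_s:\ \omega\in\Omega,\ s\in Z_\omega,\ 1\le d\le n\}\big)=\mathbb R^S. \tag{$*$}$$
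This condition is unaffected by thinning. If options can stop everywhere, it says that the matrices $\mathbf P_\omega$ placed side by side have rank $n$, which allows each of them to be singular.

**Theorem 4.** *Let $M$ be any finite MDP and $\Omega$ any finite set of options. Suppose that $\beta$ is saturated, as it is after almost every thinning, and put $\ell=\min\{r,n-r\}$.*

*(a) For every realization, reward function, policy $\pi$, option $\omega$ and valid word $w$ with at least $\ell$ blocks, there is a vector $\rho_{\omega,w}$ such that*
$$\mathbb E_{s\sim b_{\alpha,uw}}[Q^\pi(s,\omega)]=\frac{\theta_{\alpha,u}^\top\rho_{\omega,w}}{\theta_{\alpha,u}^\top\hat{\mathbf A}_w\alpha_\infty}$$
*for all $\alpha\in\mathcal D$ and all $u\in\mathcal V$ for which $uw$ has positive probability.*

*(b) If $(*)$ holds, then $\ell=0$ and the ODM is value-linear for every reward function. Moreover, the duration laws from the individual states determine the joint laws of duration and final state.*

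*(c) If $(*)$ fails, then no termination functions with the same termination sets, saturated or not, give an ODM that is value-linear for every reward function.*

*Proof.* (a) By Bayes' rule, the left side equals $b_{\alpha,u}^\top\mathbf A_wQ^\pi_\omega\big/b_{\alpha,u}^\top\mathbf A_w\mathbf 1$. Theorem 2 gives $\mathbf A_wQ^\pi_\omega\in W$. Apply Lemma 1 to the numerator and (3) to the denominator.

(b) Condition $(*)$ says that $\mathbb R^S=\operatorname{span}\{\mathbf 1\}+\sum_p\mathbf A_p\mathbb R^S$, where $p$ ranges over blocks. Substituting this identity into itself repeatedly gives
$$\mathbb R^S=W+\sum_{w\text{ with }n\text{ blocks}}\operatorname{Im}\mathbf A_w .$$
By Theorem 2 the right side is $W$. So $r=n$, and Lemma 1 gives value-linearity.

Now choose valid words for which $\mathbf H=[\mathbf A_{v_1}\mathbf 1\ \cdots\ \mathbf A_{v_n}\mathbf 1]$ is invertible. For every block $p$,
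$$\mathbf A_p=[\mathbf A_{pv_1}\mathbf 1\ \cdots\ \mathbf A_{pv_n}\mathbf 1]\,\mathbf H^{-1}.$$
All entries of $\mathbf H$ and of the bracketed matrix are duration probabilities from individual states.

(c) For any such terminations, $W\subseteq F\neq\mathbb R^S$. Apply (2) to some $q\notin F$ and use Lemma 1. ∎

If the options cannot be thinned, or only one reward matters, value-linearity can still be decided, although it involves infinitely many policies.

**Theorem 5.** *Given a rational MDP, discount and options, with arbitrary $\beta$, value-linearity can be decided in deterministic polynomial time.*

The proof combines the idea of discarding states where the choice never matters [Weisz *et al.*, 2023] with the affine geometry of value functions [Dadashi *et al.*, 2019]. Kiefer and Tang [2020] give a related test for trace equivalence under all memoryless strategies.

*Proof.* Put $R_\omega=(\mathbf I-\gamma\mathbf C_\omega)^{-1}\bar R_\omega$ and $\mathbf K_\omega=\sum_{d\ge1}\gamma^d\mathbf C_\omega^{d-1}\mathbf T_\omega$. The latter is nonnegative with row sums at most $\gamma$. Write $Q_x(s,\omega)=(R_\omega+\mathbf K_\omega x)(s)$, so that $Q^\pi=Q_{V^\pi}$. Fix an option $\omega_0$. For $D\subseteq S$, the set
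$$X_D=\{x:\ x(s)=Q_x(s,\omega_0)\text{ for all }s\notin D\}$$
is an affine space of dimension $|D|$, since $\mathbf I-\mathbf K_{\omega_0}$ is invertible.

Let $D^*$ be the set of states $s$ where $Q^\pi(s,\cdot)$ is nonconstant for some $\pi$. We claim that $X_{D^*}$ is the affine hull of the vectors $V^\pi$. It clearly contains them. Values are rational functions of $\pi$, so some fully mixed $\pi$ makes $Q^\pi(s,\cdot)$ nonconstant at all $s\in D^*$ simultaneously. Let $\mathbf K_\pi=\sum_\omega\operatorname{diag}(\pi(\cdot,\omega))\mathbf K_\omega$. Moving probability from $\omega'$ to $\omega$ at $s$ changes $V^\pi$ with derivative
$$\big(Q^\pi(s,\omega)-Q^\pi(s,\omega')\big)(\mathbf I-\mathbf K_\pi)^{-1}e_s .$$
This gives $|D^*|$ independent directions and proves the claim.

To compute $D^*$, start with $D=\emptyset$. Add a state $s$ whenever $Q_x(s,\cdot)$ is nonconstant for some $x\in X_D$, which can be tested on an affine basis. If $D\subseteq D^*$ then $X_D\subseteq X_{D^*}$, so by the claim every added state lies in $D^*$.

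When the procedure stops, take any $\pi$, and let $\pi'$ follow $\pi$ on $D$ and select $\omega_0$ elsewhere. Then $V^{\pi'}\in X_D$, so $Q^{\pi'}(s,\cdot)$ is constant for $s\notin D$. Thus $V^{\pi'}$ also solves the Bellman equation of $\pi$, and $Q^\pi=Q^{\pi'}$. This shows that $D=D^*$.

By Lemma 1, the ODM is value-linear exactly when $R_\omega+\mathbf K_\omega X_{D^*}\subseteq W$ for every $\omega$. This is checked using the basis of $W$ from Section 4. ∎

## 6 EXAMPLES

### 6.1 Thinning Cannot Be Omitted

Take $n=4$ and
$$y=(1,-1,-1,1)^\top,\qquad z=(0,1,-2,-1)^\top,\qquad h=(-1,0,0,1)^\top .$$
For $i=1,2$, option $\omega_i$ repeats an action with the positive stochastic matrix
$$\mathbf P_i=\tfrac14\mathbf 1\mathbf 1^\top+\tfrac1{16}(e_iy^\top+zh^\top).$$
Both options have termination matrix $\mathbf B=\operatorname{diag}(1,2,3,4)/5$. Since $\operatorname{Im}\mathbf P_i=\operatorname{span}\{\mathbf 1,e_i,z\}$, condition $(*)$ holds. The vector $\mathbf T_i\mathbf 1=\frac12\mathbf 1+\frac3{80}z$ has distinct entries. So durations distinguish all four states, and the options are *rich* in the sense of Bacon *et al.* [2015].

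Both $y$ and $\mathbf By$ are orthogonal to $\mathbf 1$ and $z$. Hence $\operatorname{span}\{\mathbf 1,z\}$ is invariant under $\mathbf P_i$ and $\mathbf P_i\mathbf B$, and it equals $W$. Start in state 1. The histories $(\omega_1,\perp)$ and $(\omega_2,\perp)$ both have probability $\frac12$, and their posteriors differ by $\frac18\mathbf By\perp W$. They have the same Hankel row, and therefore the same state in a minimal PSR.

Yet with the reward (2) for $q=e_1$, their expected values differ by $\frac1{40}$. Equation (4) thus fails for the learned model, even with exact data and rich options.

### 6.2 The Lag Is Optimal

For $L\ge1$, let $S=\{1,2\}\times\{1,\dots,L\}\times\{\pm1\}$, and call the middle coordinate the level. Define
$$\mathbf E\big((i,l,\tau),(i,l+1,\tau')\big)=\tau'\qquad(l<L),$$
with all other entries zero. Then $\mathbf E\mathbf 1=0$ and $\mathbf E^2=0$. Take one option, with $\mathbf P=(\mathbf 1\mathbf 1^\top+\mathbf E)/n$. Almost every $\beta\in(0,1)^S$ is saturated and has $\beta(i,l,1)\ne\beta(i,l,-1)$ for all $i,l$. Fix such a $\beta$.

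Put $\mathbf G=\mathbf E\operatorname{diag}(\beta)$ and $U=\operatorname{span}\{\mathbf G^k\mathbf 1:0\le k<L\}$. We have $\mathbf G^L=0$ and $\mathbf EU=0$, so $U$ is invariant under $\mathbf G$, $\mathbf P$ and $\mathbf T$. Hence $W\subseteq U$ and $r\le L$. Also, $\mathbf T$ and $\mathbf G/n$ induce the same map on $\mathbb R^S/U$.

The highest level on which $\mathbf G^k\mathbf 1$ is nonzero is $L-k$. So the vectors of $U$ supported on level 1 form a line. But $\mathbf G^{L-1}$ sends the indicators of $\{i=1\}$ and $\{i=2\}$ to two independent vectors supported on level 1. Therefore $\mathbf T^{L-1}q\notin W$ for some $q$.

Theorem 2 now forces $r=L$, so $\ell=r=n/4$. By (2) and Lemma 1, Theorem 4(a) fails for the word $(\omega,\perp)^{\ell-1}$. Thus the lag $r$ cannot be reduced in general, for any value of $r$.

### 6.3 Grid Worlds

Consider the grid world of Bacon *et al.* [2015], with any arrangement of walls. The eastward option advances with probability $0.9$ when it can, otherwise stays in place, and stops in cells that have a wall to the east. Let $\mathbf P$ be its matrix, and consider a maximal horizontal run of free cells with eastern end $s$.

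For $d$ smaller than the length of the run, $\mathbf P^de_s$ is supported on the run, positive $d$ cells west of $s$, and zero farther west. These vectors span all functions on the run. Since $\mathbf P$ is invertible on that space, the powers $d\ge1$ also span it.

So this one option already gives $(*)$. After almost any thinning, (4) holds in the learned model for every layout, reward and policy.

## 7 DISCUSSION

Theorem 4 shows that, up to an arbitrarily small thinning, durations represent all option values exactly when full option models separate initial distributions. When they do not, a window of $\min\{r,n-r\}$ options recovers what is missing. With a single option, Theorem 2 applies to binary hidden Markov models with arbitrary transition matrices.

The nilpotency in Theorem 2 has a precedent in structural controllability. That theory treats matrices with independently free entries [Lin, 1974], linear parametrizations of a single system [Corfmat and Morse, 1976], and switched systems with independently free entries [Liu *et al.*, 2013]. Here the transition probabilities are fixed, and one parameter per state is shared by $2m$ operators that need not commute.

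Our results concern exact models. We do not bound the norm of $\rho_\omega$ or the number of trajectories needed to estimate it, and a very slight thinning may give a poorly conditioned model. As in the original theorem, we represent the values of policies that observe the MDP state, and we do not claim that a controller observing only durations attains them. Finite-sample guarantees and restricted initiation sets remain to be studied.
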